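# Conditional Independence in Typical Affine SDEs Reveals Ancestors but Not Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery for stochastic differential equations (SDEs) reads the dependence graph off conditional independence (CI) statements between path segments. Its guarantees assume faithfulness, which Manten et al. conjectured to hold for almost every SDE with affine coefficients. We ask which CI statements such an SDE actually satisfies. For almost all affine diffusion coefficients with self-dependence, we prove that one coordinate, observed on an arbitrarily short interval, determines the paths of all its diffusion ancestors on that interval. The conjecture is therefore false. When every edge enters the diffusion, the algorithm of Manten et al., run with a perfect oracle, deletes every edge between distinct nodes. We replace the conjecture by two criteria that are sound and complete for almost all parameters. For whole paths on acyclic graphs, CI is d-separation given the diffusion ancestors of the conditioning set. When every edge enters the diffusion, with cycles allowed, we characterize all CI statements whose conditioning intervals overlap. These statements identify the ancestor relation and nothing more.

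## 1 Introduction

A constraint-based algorithm deletes an edge when it finds a conditional independence. This is justified if the distribution is faithful, meaning that all its independences come from separations in the graph. In linear Gaussian and discrete Bayesian networks, the unfaithful parameters form a null set (Meek, 1995; Spirtes et al., 2000).

Manten et al. (2025a) carry this approach to path space. Assuming faithfulness, they recover the whole dependence graph of an acyclic SDE, including dependence through the diffusion coefficient. In their appendix on faithfulness they state, without proof, that the assumption should hold almost surely for affine diffusion coefficients drawn from a density. We ask the underlying question: *which independences does a typical affine SDE have, and how much of its graph do they determine?*

**Data generating process.** We use the affine model from their experiments. For $V=\{1,\dots,d\}$ and $t\in[0,T]$,
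$$
dX_t=(AX_t+c)\,dt+\operatorname{Diag}(BX_t+\beta)\,dW_t,\qquad \ell_k(x):=(Bx+\beta)_k. \tag{1}
$$
Here $W$ is a standard Brownian motion in $\mathbb R^d$. The initial values $X_0^k$ have fixed nondegenerate Gaussian laws and are independent of each other and of $W$.

**Induced causal graphs.** Let $\mathcal D\subseteq\mathcal G$ be directed graphs on $V$, both containing all loops. The parameter space $\Theta(\mathcal G,\mathcal D)$ consists of all $\theta=(A,B,c,\beta)$ such that $a_{kj}=0$ unless $j\to k$ in $\mathcal G$, and $b_{kj}=0$ unless $j\to k$ in $\mathcal D$. "Almost every" refers to Lebesgue measure on this space. The case $\mathcal D=\mathcal G$ gives all affine SDEs compatible with $\mathcal G$.

We write $\operatorname{an}(K)$ for the ancestors of $K$ in $\mathcal G$. We write $\overline K$ for its ancestors in $\mathcal D$, called *diffusion ancestors*. Both sets contain $K$. "Acyclic" always means acyclic apart from loops.

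**Limitations and requirements.** Nodes are scalar, and each diffusion coefficient may depend on its own coordinate. The Gaussian initial law is used to prove that the independences we find are the only ones. Our description of interval queries requires the conditioning intervals to share a point, as they do in all queries of the algorithms of Manten et al. (2025a). The results concern exact CI between continuously observed paths.

**Contributions.**

(a) For generic $B$, each coordinate determines all its diffusion ancestors, for any graph and any drift (Theorem 3.1).

(b) For acyclic graphs we find all CI statements between whole paths. We also show that the algorithm of Manten et al. is generically correct exactly when no diffusion coefficient depends on another coordinate (Theorem 3.2 and Corollary 3.3).

(c) When every edge enters the diffusion, we give a sound and complete criterion for interval queries, with cycles allowed. It shows that the oracle identifies exactly the ancestor relation (Theorem 3.5 and Corollary 3.6).

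## 2 Background and Related Work

**Causal discovery on path space.** Following Manten et al. (2025a), the *segment* $X^k_{[a,b]}$ is the increment path $(X^k_u-X^k_a)_{u\in[a,b]}$. Fix $0<s<t\le T$. Their two main queries are
$$
\begin{aligned}
X^I\perp\!\!\!\perp_{\rm sym}X^J\mid X^K &\quad:\Longleftrightarrow\quad X^I_{[0,T]}\perp\!\!\!\perp X^J_{[0,T]}\mid X^K_{[0,T]},\\
X^i\perp\!\!\!\perp^{+}X^j\mid X^K &\quad:\Longleftrightarrow\quad X^i_{[0,s]}\perp\!\!\!\perp X^j_{[s,t]}\mid X^j_{[0,s]},X^K_{[0,t]}.
\end{aligned}
$$
Their *Algorithm 1* starts from the complete graph. For $i\ne j$, it deletes $i\to j$ if $X^i\perp\!\!\!\perp^+X^j\mid X^K$ for a set $K\subseteq V\setminus\{i,j\}$ of current parents of $j$, trying $K=\emptyset$ first. It then deletes the loop at $k$ if $X^k_{[0,s]}\perp\!\!\!\perp X^k_{[s,t]}\mid X^K_{[0,t]}$, where $K$ consists of the other remaining parents of $k$.

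Their conjecture is faithfulness to the *lifted graph*. This graph has nodes $k_0,k_1$ for the segments on $[0,s]$ and $[s,t]$. A loop gives the edge $k_0\to k_1$, and any other edge $j\to k$ gives $j_0\to k_0$, $j_0\to k_1$ and $j_1\to k_1$.

Later work establishes Markov properties for cyclic systems. These include E-separation (Manten et al., 2025b), W-separation (Kempf et al., 2026), and σ-separation, with d-separation for additive noise (Boeken and Mooij, 2026). A Markov property lists independences common to all SDEs on a graph. We determine the further independences that hold for almost all members of (1). We know of no earlier description of this kind for a family with diffusion dependence.

**Faithfulness and determinism.** Proving generic dependence by exhibiting a nonzero analytic function is the method of Meek (1995) and Spirtes et al. (2000). It does not apply directly here, because changing $B$ typically makes the path laws mutually singular.

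Geiger et al. (1990) handle deterministic nodes by adding to the conditioning set everything it determines. Theorem 3.2 has this form, although every node in (1) has its own noise and it is the child that determines its parents. For $\mathcal D=\mathcal G$, the symmetric statements form a lattice CI model in the sense of Andersson and Perlman (1993).

**Filtering and observability.** It is classical that quadratic variation reveals the size of state-dependent observation noise (Joannides and LeGland, 1997; Crisan et al., 2009). This is the first step of our proof. Recovering a whole state from one generic scalar output goes back to Takens (1981) and Aeyels (1981) for deterministic systems. Sugihara et al. (2012) use that fact to explain why Granger causality can fail in such systems. We show that the same failure is typical in (1), despite the independent noise in every coordinate.

## 3 Methodology

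We first identify the information in one segment, and then derive the consequences for CI. Write $\mathcal F^K_{[a,b]}=\sigma(X^k_u:k\in K,\ u\in[a,b])$. This records levels as well as increments. All σ-algebras are completed.

### 3.1 What One Coordinate Determines

**Theorem 3.1 (reconstruction).** *Let $\mathcal D$ be any directed graph containing all loops. The following holds for all matrices $B$ supported on $\mathcal D$ outside the zero set of a nonzero polynomial, and for all $\beta$. Let $X$ be a continuous semimartingale with*
$$
d\langle X^j,X^k\rangle_u=\mathbf 1_{j=k}\,\ell_k(X_u)^2\,du,
$$
*such that almost surely $\prod_k\ell_k(X_u)\neq0$ for almost every $u$. Then*
$$
\sigma\big(X^K_{[a,b]}\big)=\mathcal F^{\overline K}_{[a,b]}\qquad\text{for all }K\subseteq V\text{ and }a<b.
$$
*In particular, this holds for (1).*

The covariations
$$
d\langle X^k\rangle=\ell_k(X)^2\,du,\qquad d\langle X^k,\ell_k(X)^2\rangle=2b_{kk}\,\ell_k(X)^3\,du \tag{2}
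$$
reveal $\ell_k(X)$, which is one linear combination of the parents. The proof (Appendix A.2) separates the parents by taking further covariations. At one special parameter these are weighted power sums, and a compactness argument carries their injectivity to generic parameters.

Both genericity and self-dependence matter. Two parents with identical coefficients and initial laws can be exchanged without changing their child. For $dX^1=dW^1$ and $dX^2=X^1dW^2$ with centered $X_0^1$, the sign of $X^1$ cannot be recovered.

### 3.2 Causal Discovery in the Acyclic Affine Model

**Theorem 3.2 (generic independences).** *Let $\mathcal G$ be acyclic. For almost every $\theta\in\Theta(\mathcal G,\mathcal D)$:*

*(a) For disjoint $I,J,K$, we have $X^I\perp\!\!\!\perp_{\rm sym}X^J\mid X^K$ if and only if $\overline K$ d-separates $I\setminus\overline K$ from $J\setminus\overline K$ in $\mathcal G$.*

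*(b) For an edge $i\to j$ of $\mathcal G$ with $i\ne j$, and $K\subseteq V\setminus\{i,j\}$, we have $X^i\perp\!\!\!\perp^+X^j\mid X^K$ if and only if $i\in\overline{K\cup\{j\}}$ or $j\in\overline K$.*

The work lies in proving dependence (Appendices A.3 and A.4). If a statement holds on a parameter set of positive measure, then on such a set it survives every rescaling of the coordinates. Rescaling makes all edges weak. The statement then becomes an identity of power series, which we refute at a convenient parameter.

**Corollary 3.3 (the conjecture and the algorithm).** *Let $\mathcal G$ be acyclic. For almost every $\theta\in\Theta(\mathcal G,\mathcal D)$:*

*(a) If $\mathcal G$ has an edge between distinct nodes, faithfulness to the lifted graph fails.*

*(b) Algorithm 1 with a perfect oracle returns $\mathcal G$ if and only if $\mathcal D$ consists of loops.*

*(c) If $\mathcal D=\mathcal G$, it returns no edge between distinct nodes.*

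The proof is in Appendix A.5. The correctness theorem of Manten et al. is not contradicted, since it is their faithfulness hypothesis that fails.

### 3.3 The Interval Oracle under Diffusion Dependence

One might hope to repair the algorithm by choosing other intervals. To decide this, we allow cycles and assume that $\mathcal D$ and $\mathcal G$ have the same ancestor relation.

A *query* is a statement $\mathsf I\perp\!\!\!\perp\mathsf J\mid\mathsf K$, where $\mathsf I,\mathsf J,\mathsf K$ are finite lists of segments and the intervals in $\mathsf K$ have a common point. This includes every statement with one conditioning interval and every statement about the lifted graph.

**Definition 3.4 (early and late sets).** Let $S$ be the set of ancestors of the nodes occurring in $\mathsf K$. For $k\in S$, let $[\alpha_k,\omega_k]$ be the union of the intervals $[a,b]$ over all $X^j_{[a,b]}$ in $\mathsf K$ with $k\in\operatorname{an}(j)$. For $k\notin S$, put $\alpha_k=\omega_k=0$.

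Let $E=\{k:\alpha_k>0\}$. A *block* is a connected component of $\mathcal G$ restricted to $E$, ignoring directions. For a segment $X^i_{[a,b]}$:

- its *late set* is $\{k\in\operatorname{an}(i):\omega_k<b\}$;
- its *early set* is the set of blocks meeting $\operatorname{an}(i)$ if $i\notin S$ or $a<\alpha_i$, and is empty otherwise.

The early and late sets of a list are the unions over its segments.

By Theorem 3.1, conditioning reveals node $k\in S$ on $[\alpha_k,\omega_k]$. The two sets record the unobserved noise, before and after these intervals, on which a segment can depend.

**Theorem 3.5 (the oracle).** *Suppose $\mathcal D$ and $\mathcal G$ have the same ancestor relation, and fix a query. For almost every $\theta\in\Theta(\mathcal G,\mathcal D)$, the query holds if and only if $\mathsf I$ and $\mathsf J$ have disjoint late sets and disjoint early sets.*

In particular,
$$
X^I\perp\!\!\!\perp_{\rm sym}X^J\mid X^K\quad\Longleftrightarrow\quad\operatorname{an}(I)\cap\operatorname{an}(J)\subseteq\operatorname{an}(K).
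$$
The proof (Appendix A.6) computes the conditional law by inverting the affine stochastic flow. In the limit of a flat initial law, its moments are analytic in $\theta$ all the way to $B=0$, where they can be evaluated.

**Corollary 3.6 (exact identifiability).** *In the setting of Theorem 3.5, for almost every $\theta$,*
$$
i\in\operatorname{an}(j)\quad\Longleftrightarrow\quad X^i_{[0,s]}\perp\!\!\!\perp X^i_{[s,t]}\mid X^j_{[0,t]}. \tag{3}
$$
*Thus $d(d-1)$ queries recover the ancestor relation. Conversely, consider any deterministic algorithm that adaptively asks finitely many queries. For almost every $\theta$, its output is a fixed function of the ancestor relation.*

The path law itself does identify $\mathcal D$, through (2). The information is lost when the law is reduced to its CI statements.

## 4 Examples

**Building blocks.** The table takes $\mathcal D=\mathcal G$ and omits loops. Segments without a subscript are on $[0,T]$.

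| Graph | Statement | Predicted by faithfulness | Almost every $\theta$ |
|---|---|---|---|
| $1\to2$ | $X^1\perp\!\!\!\perp^+X^2$ | false | true |
| $1\to2\to3$, $1\to3$ | $X^1\perp\!\!\!\perp X^3\mid X^2$ | false | true |
| $1\to2\leftarrow3$ | $X^1\perp\!\!\!\perp X^3\mid X^2$ | false | true |
| $1\to2\leftarrow3$ | $X^1_{[0,s]}\perp\!\!\!\perp X^3_{[0,s]}\mid X^2_{[s,t]}$ | false | false |
| $1\to2$, $1\to3$, $1\to4$ | $X^2\perp\!\!\!\perp X^3\mid X^4$ | false | true |

In the last row, a noisy child of the confounder removes the confounding exactly. By Theorem 3.2, this happens for a general $\mathcal D$ precisely when $1\to4$ belongs to $\mathcal D$.

**Size of the ambiguity.** The path $1\to\dots\to d$ shares its ancestor relation with $2^{\binom{d-1}2}$ acyclic graphs, including itself. When $\mathcal D=\mathcal G$, no query distinguishes them at typical parameters.

**Sampled paths.** Suppose the conditioning segments are observed on nested grids with dense union. For a true statement, martingale convergence shows that the conditional covariance of any two fixed square-integrable features tends to zero in $L^1$. In the first row, the evidence that such features give for the edge therefore vanishes as the grid is refined.

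## 5 Conclusion and Future Work

In the affine SDE model with diffusion dependence, unfaithfulness is typical and has an exact graphical description. When all edges enter the diffusion, overlapping interval queries identify ancestry and nothing more.

We have not classified interval queries when $\mathcal D$ and $\mathcal G$ have different ancestor relations, beyond Theorem 3.2. Conditioning on separated intervals and graphs with missing diffusion loops also remain open.

## Reproducibility Statement

No result relies on computation. Appendix A contains all proofs, and Appendix A.1 lists the standard facts they use.

## Appendix A Proofs and Theoretical Digressions

### A.1 Standard Facts

**Linear SDEs.** The solution of (1) is $X_u=\Phi_uX_0+\psi_u$, where $\Phi$ and $\psi$ depend only on $W$ and $\theta$. Picard iteration converges in supremum norm in every $L^p$, $p<\infty$, locally uniformly in complex $\theta$. Hence $\Phi$ and $\psi$ are entire $L^p$-valued functions of $\theta$. Liouville's formula gives
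$$
\det\Phi_u=\prod_k\exp\big(b_{kk}W^k_u+(a_{kk}-b_{kk}^2/2)u\big). \tag{4}
$$
Thus $X_u$ has a density. If $b_{kk}\ne0$, then $\ell_k(X_u)\neq0$ for almost every $u$, so the increments of $W^k$ can be recovered from the paths of $k$ and its parents.

If $\mathcal G$ is acyclic, variation of constants along a topological order shows that $X$ is a polynomial in the parameters other than the diagonals of $A$ and $B$. These facts also hold for coefficients that are piecewise constant in time.

**Markov property.** For acyclic $\mathcal G$, each whole path, including its level, is a function of the other parent paths and of $(X^k_0,W^k)$. Therefore d-separation implies CI between whole paths (Lauritzen et al., 1990).

**Null sets.** A continuous semimartingale $Y$ satisfies $\int\mathbf 1_{Y=0}\,d\langle Y\rangle=0$ (Revuz and Yor, 1999, Ch. VI). A nonzero real-analytic function on a connected open set vanishes only on a null set. Projections of complex constructible sets are constructible (Chevalley's theorem). A constructible subset of $\mathbb C^n$ is either dense in the Euclidean topology or contained in a proper algebraic subset.

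### A.2 Proof of Theorem 3.1

Fix $k$. Let $P\ni k$ be its parent set in $\mathcal D$, and put $r=|P|-1$. On polynomials in $z=(z_j)_{j\in P}$, define a derivation by
$$
\mathscr Dz_j=\sum_{i\in P}b_{ki}b_{ji}z_i^2.
$$
For $z(x)=(\ell_j(x))_{j\in P}$, Itô's formula gives
$$
d\langle\ell_k(X),f(z(X))\rangle=(\mathscr Df)(z(X))\,du. \tag{5}
$$
Put $f_1=z_k$ and $f_{n+1}=\mathscr Df_n$, so that $f_n$ is homogeneous of degree $n$. Let $F(B,z)=(f_1,\dots,f_{2r+1})$.

**Lemma A.1.** *There is a nonzero real polynomial $q_k(B,z)$ such that, for real arguments, $q_k(B,z)\ne0$ and $F(B,z')=F(B,z)$ imply $z'=z$.*

*Proof.* We work over $\mathbb C$.

*A special parameter.* Define the relevant entries of $B^*$ as follows. Put $b_{ki}=1$ for $i\in P$. For $j\in P\setminus\{k\}$, put $b_{jj}=\gamma_j$, with distinct positive $\gamma_j$, and set the other entries of row $j$ to zero. Let
$$
w_j=\gamma_jz_j,\qquad p_n=\sum_{j\in P\setminus\{k\}}\gamma_j^{-2}w_j^n.
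$$
Then $\mathscr Dw_j=w_j^2$, $\mathscr Dp_n=np_{n+1}$ and $\mathscr Dz_k=z_k^2+p_2$. By induction, for $n\ge2$, $f_n$ equals $(n-1)!\,p_n$ plus a polynomial in $z_k,p_2,\dots,p_{n-1}$. So $F(B^*,\cdot)$ and $(z_k,p_2,\dots,p_{2r+1})$ differ by a polynomial automorphism fixing the origin.

The numbers $p_2,\dots,p_{2r+1}$ are the moments of orders $0,\dots,2r-1$ of the measure $\sum_j\gamma_j^{-2}w_j^2\delta_{w_j}$. The difference of two such measures has at most $2r$ atoms. By the Vandermonde determinant, the moments therefore determine the measure. In particular, they determine $\sum_{j:w_j=a}\gamma_j^{-2}$ for each $a\ne0$.

Choose $z^*$ with distinct nonzero $w_j^*$. We obtain three properties.

1. $F(B^*,z)=0$ only for $z=0$, because the weights are positive.
2. $F(B^*,z)=F(B^*,z^*)$ only for $z=z^*$. Indeed, the $w_j$ must take each of the $r$ values $w_j^*$ exactly once, and the distinct weights fix the assignment.
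3. The Jacobian $D_zF(B^*,z^*)$ is injective, again by the Vandermonde determinant.

*Nearby parameters.* Let $\mathcal Z$ be the set of $(B,z)$ for which some $z'\ne z$ has $F(B,z')=F(B,z)$. It is constructible. Suppose $(B_n,z_n)\in\mathcal Z$ converges to $(B^*,z^*)$, with witnesses $z_n'$.

If $z_n'$ were unbounded, homogeneity would make a limit point of $z_n'/|z_n'|$ a zero of $F(B^*,\cdot)$, contrary to property 1. Hence $z_n'\to z^*$ by property 2. A limit point of $(z_n'-z_n)/|z_n'-z_n|$ then lies in the kernel of the Jacobian, contrary to property 3.

So $\mathcal Z$ is not dense, and a nonzero polynomial vanishes on it. Let $q_k$ be its squared modulus on real arguments. ∎

*Proof of Theorem 3.1.* Exclude those $B$ for which $\det B=0$, some $b_{kk}=0$, or some $q_k(B,\cdot)$ is identically zero. They lie in the zero set of one nonzero polynomial.

We first claim that $q(X_u)\neq0$ for almost every $u$ whenever $q$ is a nonzero polynomial. At almost every time with $q(X_u)=0$, the density $\sum_j\ell_j^2(\partial_jq)^2$ of $\langle q(X)\rangle$ vanishes. So all $\partial_jq(X_u)$ vanish there. The claim follows by induction on the degree.

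Call a process on $[a,b]$ *known* if it is measurable with respect to $\sigma(X^K_{[a,b]})$. Covariations are limits in probability of sums of products of increments. Hence the continuous covariation density of two semimartingales with known increments is known. By (2), $\ell_k(X)$ is known for $k\in K$.

Now suppose $\ell_k(X)$ is known for some $k\in V$. By (5), so is $F(B,z(X))$. Since $B$ is invertible, $x\mapsto q_k(B,z(x))$ is a nonzero polynomial. By the claim and Lemma A.1, $z(X_u)$ is a fixed Borel function of $F(B,z(X_u))$ for almost every $u$. Its time integrals are therefore known, and by continuity so is $z(X)$. Thus $\ell_j(X)$ is known for every diffusion parent $j$ of $k$.

By induction, $\ell_{\overline K}(X)=B_{\overline K\overline K}X^{\overline K}+\beta_{\overline K}$ is known. The matrix $B_{\overline K\overline K}$ is invertible, being a diagonal block of the invertible block-triangular matrix $B$. So $X^{\overline K}$ is known. The reverse inclusion is immediate. ∎

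### A.3 Changing the Initial Law

**Lemma A.2.** *Let $U=X^i_u$ and $U'=X^j_v$, and let $\mathcal O$ be generated by finitely many specified σ-algebras $\mathcal F^k_{[a,b]}$. Suppose $U\perp\!\!\!\perp U'\mid\mathcal O$ holds on a set of parameters of positive measure. Then, on a set of parameters of positive measure, it holds for every initial law with independent nondegenerate Gaussian coordinates.*

*Proof.* The pairs of parameters and Gaussian initial laws for which the statement holds form a Borel set. Indeed, the conditional expectations involved are $L^2$-limits along a fixed increasing sequence of finite partitions of path space.

A substitution $x_k\mapsto r_kx_k+m_k$ with $r_k>0$ preserves the statement and induces a linear automorphism of $\Theta(\mathcal G,\mathcal D)$. These substitutions act transitively on the initial laws in question. So for each such law, the statement holds on a parameter set of positive measure. By Fubini, there is a parameter set of positive measure each of whose members satisfies the statement for a set of initial laws of positive measure. Fix such a $\theta$.

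Write the initial density as proportional to $\exp(\xi\cdot x-\sum_k\lambda_kx_k^2)$. Relative to a reference value $(\xi^0,\lambda^0)$, the path law has density proportional to
$$
\varrho=\exp\Big((\xi-\xi^0)\cdot X_0-\sum_k(\lambda_k-\lambda_k^0)(X^k_0)^2\Big).
$$
Put $Z_h=\mathbb E[h\varrho\mid\mathcal O]$, computed from one regular conditional distribution. By Bayes' formula, CI is equivalent to $Z_1Z_{fg}=Z_fZ_g$ almost surely, for all $f=\mathbf 1_{U\le a}$ and $g=\mathbf 1_{U'\le a'}$ with rational $a,a'$.

Almost surely, $Z_1$ is finite on a countable dense subset of $\mathbb R^d\times(0,\infty)^d$, and hence everywhere by convexity. The four functions are then Laplace transforms, analytic in $(\xi,\lambda)$. By Fubini, each identity almost surely holds on a set of positive measure. It therefore holds everywhere. ∎

### A.4 Proof of Theorem 3.2

The "if" parts follow from Theorem 3.1 and the Markov property. In (b), one of the two tested segments is determined by the conditioning.

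For the converses, Theorem 3.1 reduces the conditioning to $\mathcal O=\bigvee_{k\in S}\mathcal F^k_{[0,\omega_k]}$. It suffices to show that $U\perp\!\!\!\perp U'\mid\mathcal O$ fails for almost every $\theta$ in the following two cases.

- In (a), $S=\overline K$ and $\omega_k=T$. Take $U=X^i_T$ and $U'=X^j_T$, where $i\in I\setminus S$ and $j\in J\setminus S$ are d-connected given $S$.
- In (b), $S=\overline{K\cup\{j\}}$, with $\omega_k=t$ on $\overline K$ and $\omega_k=s$ on the rest of $S$. Here $i\notin S$ and $\omega_j=s$. Take $U=X^i_s$ and $U'=X^j_t$.

In both cases, every diffusion parent of an observed node is observed at least as long as that node. Put $H=V\setminus S$.

**Step 1: weak edges.** Suppose the CI holds on a set of positive measure. Take $\theta$ in the set given by Lemma A.2, with all $b_{kk}\ne0$. Number the nodes topologically, and let $\eta$ collect the parameters other than the diagonals of $A$ and $B$.

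The substitution $x_k\mapsto\varepsilon^kx_k$ multiplies $a_{kj}$ and $b_{kj}$ by $\varepsilon^{k-j}$, and multiplies $c_k$ and $\beta_k$ by $\varepsilon^k$. It fixes the diagonals and replaces $\eta$ by $\eta_\varepsilon=O(\varepsilon)$. For every $\varepsilon>0$, the CI holds for this rescaled system with $X_0\sim N(0,I)$.

From now on we also condition on the observed event $\{X^k_0\ge1\text{ for all }k\in S\}$. This preserves the CI. We call a quantity *negligible* if it is $O(\varepsilon^N)$ for every $N$.

**Step 2: a reference system.** Let $\mu_k(x)=\sum_{j\ne k}a_{kj}x_j+c_k$. Let $Y$ solve the same system as $X$, except that $\mu_k$ is removed on $[0,\omega_k]$ for each $k\in S$. The observed part of $Y$ then solves a closed system. By Appendix A.1, it generates
$$
\mathcal O^*=\sigma\big(X^k_0,W^k_{[0,\omega_k]}:k\in S\big),
$$
which does not depend on the parameters.

Both $X$ and $Y$ are polynomials in $\eta$. Their common constant term $X^\circ$ consists of independent geometric Brownian motions. For $k\in S$, the variable $\sup_u1/X^{\circ,k}_u$ has all moments.

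Let $\zeta$ be the first time at which a path has $|\ell_k|\le\sqrt\varepsilon$ or $|\mu_k|\ge\sqrt\varepsilon$ for some $k\in S$. Along either process, $\mu_k=O(\varepsilon)$ and $\ell_k=b_{kk}X^{\circ,k}+O(\varepsilon)$, in supremum norm in every $L^p$. By Markov's inequality, $\mathbb P(\zeta\le T)$ is negligible for both.

Put $h_k=\mathbf 1_{[0,\omega_k\wedge\zeta(Y))}\,\mu_k(Y)/\ell_k(Y)$ and
$$
L=\exp\sum_{k\in S}\Big(\int h_k\,dW^k-\tfrac12\int h_k^2\,du\Big).
$$
Since $|h_k|\le1$, all moments of $L$ are bounded uniformly in $\varepsilon$. By Girsanov's theorem, under $L\,d\mathbb P$ the process $Y$ solves the equation of $X$ until $\zeta$. By pathwise uniqueness, the two laws differ negligibly in total variation.

For the path functionals $f\in\{1,U,U',UU'\}$, define
$$
Z_f=\mathbb E[f(Y)L\mid\mathcal O^*],\qquad\Delta=Z_1Z_{UU'}-Z_UZ_{U'}.
$$
Let $\nu$ and $Q$ be the laws of the observed parts of $X$ and $Y$ under $\mathbb P$. Let $m_f$ be the conditional expectation of $f(X)$, as a function of the observation. By the total variation bound and Cauchy–Schwarz, the signed measures $m_f\,d\nu$ and $Z_f\,dQ$ differ negligibly.

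If $\rho$ is the density of the $Q$-absolutely continuous part of $\nu$, it follows that $\|Z_f-m_f\rho\|_{L^1(Q)}$ is negligible. The CI gives $m_1m_{UU'}=m_Um_{U'}$. Hence $\Delta$ is negligible in probability.

**Step 3: expansion.** Write $\ell_k(Y)=\ell^\circ+\delta$ with $\ell^\circ=b_{kk}X^{\circ,k}$. Then
$$
\frac1{\ell^\circ+\delta}=\sum_{n<N}\frac{(-\delta)^n}{(\ell^\circ)^{n+1}}+\frac{(-\delta)^N}{(\ell^\circ)^N(\ell^\circ+\delta)}.
$$
Before $\zeta$, the remainder is $O(\varepsilon^{N-1/2})$ in every $L^p$. Removing the stopping from the other terms has negligible effect. The Burkholder–Davis–Gundy inequality now gives an expansion of $\log L$ to all orders in every $L^p$, with no constant term. The same holds for $L$, whose Taylor remainder is at most $|\log L|^N(1+L)$.

Consequently $\Delta$ has an asymptotic expansion $\sum_n\varepsilon^n\Delta_n$. It is obtained by expanding the unstopped expressions formally in $\eta$ and substituting $\eta_\varepsilon$. By Step 2, every $\Delta_n$ vanishes almost surely at our $\theta$.

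Each $\Delta_n$ is a polynomial in $\eta$ with coefficients in $L^2$. These coefficients are entire in $(a_{kk},b_{kk})_{k\in H}$, because those parameters do not occur in the denominators. By Fubini and analyticity of $\mathbb E\Delta_n^2$, there is a choice of $(a_{kk},b_{kk})_{k\in S}$, with $b_{kk}\neq0$, for which the formal series $\Delta$ is zero for all values of the remaining diagonal entries. We show that this is impossible.

**Step 4(a).** Set the diagonal entries on $H$ to zero. In $\eta$, keep only the entries of $A_{HH}$ and $A_{SH}$. Then $Y^S=X^{\circ,S}$ and $Y^H_u=e^{uA_{HH}}\xi$, where $\xi=X_0^H$ is standard normal and independent of $\mathcal O^*$.

With $v_k(u)^\top=A_{kH}e^{uA_{HH}}$, the formal likelihood is $\exp(n^\top\xi-\frac12\xi^\top M\xi)$. Here $n$ is $\mathcal O^*$-measurable and
$$
M=\sum_{k\in S}\int_0^T\frac{v_k(u)v_k(u)^\top}{(b_{kk}X_u^{\circ,k})^2}\,du.
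$$
Let $g^\top$ and $g'^\top$ be rows $i$ and $j$ of $e^{TA_{HH}}$. Gaussian integration gives the identity of formal series
$$
\Delta=Z_1^2\;g^\top(I+M)^{-1}g',
$$
where $Z_1$ has constant term 1. The part of $g^\top(I+M)^{-1}g'$ of degree $2r$ in $A_{SH}$ is the polynomial $(-1)^rg^\top M^rg'$.

Evaluate this polynomial with all remaining free entries equal to 1. Then $g$, $g'$ and $M$ have nonnegative entries. Since $i$ and $j$ are d-connected, some walk between them has all its colliders in $S$ and all its other nodes in $H$. Its $r$ colliders cut it into pieces without colliders, with source nodes $k_0,\dots,k_r\in H$. We have $g_{k_0}>0$, $M_{k_{l-1}k_l}>0$ for each $l$, and $g'_{k_r}>0$. Hence $g^\top M^rg'>0$, so $\Delta\ne0$.

**Step 4(b).** In $\eta$, keep only $a_{ji}$. Then $L$ depends only on $\mathcal O^*$ and on $Y^i$ up to time $s$. Given these, the conditional mean of $Y^j_t$ is
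$$
e^{a_{jj}(t-s)}Y^j_s+a_{ji}\gamma Y^i_s,\qquad\gamma=\int_s^te^{a_{jj}(t-u)+a_{ii}(u-s)}\,du>0.
$$
The first term is $\mathcal O^*$-measurable. Therefore $\Delta=a_{ji}\gamma\operatorname{Var}(Y^i_s)+O(a_{ji}^2)\ne0$.

Both cases give a contradiction. There are finitely many statements, so the theorem follows. ∎

### A.5 Proof of Corollary 3.3

Let $K$ be the set of parents of $j$ other than $j$. The segment $X^j_{[s,t]}$ is a function of $X^j_s$, $\mathcal F^K_{[s,t]}$ and $W^j_{[s,t]}$. By acyclicity, this noise is independent of the parent paths and the entire past, taken jointly. With Theorem 3.1, for every $i\neq j$,
$$
X^i_{[0,s]}\perp\!\!\!\perp X^j_{[s,t]}\mid X^j_{[0,s]},X^K_{[s,t]}. \tag{6}
$$
The same argument applies with $X^K_{[0,t]}$ in the conditioning.

(a) For $i\in K$, statement (6) separates the adjacent nodes $i_0$ and $j_1$.

(b) By Theorem 3.2(b), every edge of $\mathcal D$ between distinct nodes is deleted using the empty set. Suppose instead that $\mathcal D$ consists of loops. The same theorem shows that no true edge is deleted. The second form of (6) then deletes every false edge.

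The loop at $k$ is kept because both tested segments determine $X^k_s$. The parent paths do not determine it: given $W$ and the other initial values, they are fixed, while $X^k_s$ is a nonconstant affine function of $X^k_0$.

(c) The segment $X^j_{[0,s]}$ determines $X_s^{\operatorname{an}(j)}$. The future of $X^j$ is a function of this state and of noise independent of the past. Thus $X^i\perp\!\!\!\perp^+X^j$ for all $i\ne j$. ∎

### A.6 Proofs of Theorem 3.5 and Corollary 3.6

If $j\in\operatorname{an}(k)$ and $k\in S$, then $j\in S$ and $[\alpha_j,\omega_j]\supseteq[\alpha_k,\omega_k]$. In particular:

$$\text{a directed path from a node of }E\text{ to a node of }S\text{ lies in one block.} \tag{7}$$

**The conditional law.** Put $y_k=X^k_{\alpha_k}$ for all $k$. For almost every $\theta$, Theorem 3.1 identifies the conditioning σ-algebra with $\mathcal O=\bigvee_{k\in S}\mathcal F^k_{[\alpha_k,\omega_k]}$. This equals
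$$
\mathcal O^*=\sigma\big(y_k,W^k_{[\alpha_k,\omega_k]}:k\in S\big).
$$
One inclusion follows by recovering the noise. For the other, solve the equations on the nested intervals, one strongly connected component at a time.

Given $W$, the map $X_0\mapsto y$ is affine and block triangular over the strongly connected components. The time $\alpha_k$ is constant on each component. By (4), the determinant of this map is a constant times $\prod_ke^{b_{kk}W^k_{\alpha_k}}$.

Let $\Xi(y,W)$ be the path obtained by inverting the map and applying the flow, so that $X=\Xi(y,W)$. If $\pi_k$ is the density of $X_0^k$, then $(y,W)$ has density proportional to
$$
\prod_k\pi_k\big(\Xi^k_0(y,W)\big)\,e^{-b_{kk}W^k_{\alpha_k}} \tag{8}
$$
with respect to the product of Lebesgue and Wiener measure.

**Soundness.** The *early noise* of a block $C$ is $(W^k_{[0,\alpha_k]})_{k\in C}$. The *late noise* of a node $k$ is $W^k_{[\omega_k,T]}$, together with $X_0^k$ if $k\notin S$.

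For $k\in C$, the value $\Xi^k_0$ depends only on $y_{\operatorname{an}(k)}$ and $W^{\operatorname{an}(k)}_{[0,\alpha_k]}$. By nesting and (7), it is a function of $\mathcal O^*$ and the early noise of $C$. For $k\notin E$, we have $\Xi_0^k=y_k$. So (8) factorizes: given $\mathcal O^*$, the early noises of the blocks and the late noises of the nodes are mutually independent.

The segment $X^i_{[a,b]}$ is a function of $X_0^{\operatorname{an}(i)}$ and $W_{[0,b]}^{\operatorname{an}(i)}$. If $i\in S$ and $a\ge\alpha_i$, we may instead start from the observed state $X_{\alpha_i}^{\operatorname{an}(i)}$, and no early noise is needed. In either case, the segment is a function of $\mathcal O^*$ and the noises indexed by its early and late sets. Disjointness of these sets therefore implies CI.

**Completeness: choice of variables.** Suppose disjointness fails. We choose values $U$ and $U'$ that, by Theorem 3.1, are determined by $\mathsf I$ and $\mathsf J$ respectively.

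- *Case 1: the late sets share a node $k$.* Take $U=X^k_b$ and $U'=X^k_{b'}$, with $b,b'>\omega_k$ the right endpoints of the relevant segments.
- *Case 2: the early sets share a block $C$.* Let $X^i_{[a,b]}$ be a segment of $\mathsf I$ whose early set contains $C$. If $i\in S$, then $i\in C$ and $a<\alpha_i$, and we take $U=X^i_a$. Otherwise, (7) gives an edge $k\to i'$ with $k\in C$ and $i'\in\operatorname{an}(i)\setminus S$, and we take $U=X^{i'}_b$. Choose $U'$ in the same way.

Suppose $U\perp\!\!\!\perp U'\mid\mathcal O$ on a set of positive measure. By Lemma A.2, on a set of positive measure it holds for every $\lambda>0$ when $\pi_k(x)\propto e^{-\lambda x^2}$ for $k\in E$ and the other $\pi_k$ are standard normal.

**Completeness: analytic continuation.** Under a measure $\mathbb Q$, let $y$ be standard normal and independent of the Brownian motion $W$. For $f\in\{1,U,U',UU'\}$, define
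$$
Z_f(\lambda)=\mathbb E_{\mathbb Q}\Big[f(\Xi)\,e^{-\lambda|\Xi_0^E|^2}\prod_{k\in E}e^{-b_{kk}W^k_{\alpha_k}}\,\Big|\,\mathcal O^*\Big].
$$
By (8) and Bayes' formula, $\Delta(\lambda):=Z_1Z_{UU'}-Z_UZ_{U'}$ vanishes almost surely for every $\lambda>0$.

By Cramer's rule, $\Xi$ is a polynomial in $y$, the entries of the flow and the reciprocal of the lognormal determinant. It is therefore entire in $\theta$ in every $L^p(\mathbb Q)$. Expanding the exponential gives an asymptotic series $\sum_r\lambda^r\Delta_r(\theta)$ for $\Delta(\lambda)$ as $\lambda\downarrow0$, with entire $L^2$-valued coefficients. These coefficients vanish on a set of positive measure, and hence on all of $\Theta(\mathcal G,\mathcal D)$.

**Completeness: evaluation at additive noise.** Take $B=0$, $c=0$, $\beta_k=1$ and $a_{kk}=0$. Under $\mathbb Q$ and given $\mathcal O^*$, the vector $(U,U',\Xi_0^E)$ is Gaussian with a deterministic covariance $\Sigma$. Reweighting a Gaussian law gives
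$$
\Delta(\lambda)/Z_1(\lambda)^2=\Sigma_{UU'}-2\lambda\,\Sigma_{UE}(I+2\lambda\Sigma_{EE})^{-1}\Sigma_{EU'}.
$$
So for every admissible choice of the off-diagonal entries of $A$,
$$
\Sigma_{UU'}=0,\qquad\Sigma_{UE}\Sigma_{EE}^{\,r}\Sigma_{EU'}=0\quad\text{for all }r\ge0. \tag{9}
$$

In Case 1, take $A=0$. Then $\Sigma_{UU'}\ge\min(b,b')-\omega_k>0$, contrary to (9).

In Case 2, put $a_{kj}=-1$ on edges between distinct nodes of $C$, put $a_{kj}=1$ on edges from $C$ to $V\setminus S$, and set all other entries to zero. Let $\widetilde\Xi=\Xi-\mathbb E_{\mathbb Q}[\Xi\mid\mathcal O^*]$. For $k\in C$, this process vanishes on $[\alpha_k,\omega_k]$, and for $u\le\alpha_k$,
$$
\widetilde\Xi^k_u=-(W^k_{\alpha_k}-W^k_u)+\sum_{j\in C\setminus\{k\}:\,j\to k}\int_u^{\alpha_k}\widetilde\Xi^j_v\,dv.
$$
Picard iteration yields
$$
\widetilde\Xi^k_u=-\sum_{j\in C}\int_0^{\alpha_j}g_{kj}(u,v)\,dW^j_v,\qquad g_{kj}\ge0.
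$$
Moreover, $g_{kk}(u,v)\ge1$ for $u<v<\alpha_k$. For an edge $j\to k$ between distinct nodes of $C$, we have $g_{kj}(0,v)\ge v$ for $v<\alpha_j$.

Thus $\Sigma_{CC}$ is nonnegative, and it is positive on the diagonal and on adjacent pairs. For $i'\notin S$,
$$
\widetilde\Xi^{i'}_b=y_{i'}+W_b^{i'}+\sum_{k\in C:\,k\to i'}\int_0^b\widetilde\Xi^k_u\,du.
$$
Values of $\widetilde\Xi^k$ after $\omega_k$ involve only late noise, so they are uncorrelated with $\Xi_0^E$. For either choice of $U$, the row $\Sigma_{UE}$ is therefore nonnegative, nonzero and supported on $C$. The same holds for $U'$.

Since $C$ is connected, a power of $\Sigma_{CC}$ has only positive entries. Different blocks are uncorrelated, so $\Sigma_{UE}\Sigma_{EE}^{\,r}\Sigma_{EU'}>0$ for some $r$. This contradicts (9) and proves Theorem 3.5. ∎

*Proof of Corollary 3.6.* In query (3), $E$ is empty and both late sets equal $\operatorname{an}(i)\setminus\operatorname{an}(j)$. They are disjoint exactly when $i\in\operatorname{an}(j)$.

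For the converse, (7) shows that the blocks are the connected components of the ancestor relation restricted to $E$. Everything in Definition 3.4 is therefore a function of that relation. Run the algorithm with the answers prescribed by Theorem 3.5. For almost every $\theta$, the oracle gives the same answer to each query in this run, so the algorithm produces the same output. ∎
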